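# RATE-OPTIMAL ESTIMATION OF A WEAKLY IDENTIFIED LINK FUNCTION IN GENERALIZED ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

In the regression model $F[m_1(X^1)+\cdots+m_d(X^d)]$, the link $F$ is identified only if two components are nonconstant. This paper finds the minimax $L_2$ rate for the link and the components when that condition nearly fails. The link has slope bounded away from zero and $k\ge2$ bounded derivatives. The normalized components lie in a Sobolev ball of order $k$, the errors are subexponential, and the unknown design density is bounded away from $0$ and $\infty$. Suppose that the components other than the largest have joint norm at least $\eta$ and roughness at most $\kappa$, where $\eta$ is small and $\kappa$ lies between a constant and $\eta^{-1/k}$. The rate is then the minimum of $1$ and $(\kappa/n)^{k/(2k+1)}+(n\eta^2)^{-1/2}+\kappa^{1/2}(n\eta^2)^{-1}$. In particular, the link can be estimated consistently by means of components that are too small to be estimated themselves.

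**1. Introduction.** This paper is concerned with the generalized additive model

$$Y=F[m_1(X^1)+\cdots+m_d(X^d)]+U,\tag{1}$$

where $F,m_1,\dots,m_d$ are unknown and $E[U|X]=0$. Horowitz and Mammen [13] proved that penalized least squares estimates each of these functions with $L_2$ rate $n^{-k/(2k+1)}$ if they have $k$ derivatives. Their Theorem 3.2 concerns a fixed model in which $F'$ is bounded away from zero and at least two components are nonconstant. The second requirement cannot be dropped, because $F[m_1(x_1)]$ determines neither $F$ nor $m_1$.

In applications, one covariate often accounts for most of the variation of the regression function. We therefore ask how large the other components must be, and what accuracy is possible when they are small.

Write $z=(x_2,\dots,x_d)$ and $\mu(z)=m_2(x_2)+\cdots+m_d(x_d)$. If $\mu$ is small, the regression function is

$$H(x)=g(x_1)+w(x_1)\mu(z)+O(\mu(z)^2),\qquad g=F(m_1),\quad w=F'(m_1).\tag{2}$$

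The function $g$ is easy to estimate, and $m_1'=g'/w$. The information that separates $F$ from $m_1$ is thus contained in an interaction of the kind considered by Tukey [22].

We show that two numbers govern the problem: the *strength* $\eta=\|\mu\|$ and the *roughness* $\kappa=\|\nabla\mu\|/\|\mu\|$. Under the assumptions of Section 2, and in the range of $(\eta,\kappa)$ specified in Section 3, the minimax rate for $F$ and for $m_1$ is

$$\min\Big\{1,\ \Big(\frac{\kappa}{n}\Big)^{k/(2k+1)}+\frac1{\eta\sqrt n}+\frac{\sqrt\kappa}{n\eta^2}\Big\}.\tag{3}$$

There are no logarithmic factors. The first term arises because $\mu$ may be concentrated on a fraction $1/\kappa$ of the sample. The second has the form of a parametric rate, although an entire function is estimated. The third is the cost of not knowing the shape of $\mu$. If only the strength is specified, consistent estimation is possible exactly when $\eta\,n^{2k/(4k+1)}\to\infty$. This is the threshold for *detecting* $\mu$, which lies below the threshold $n^{-k/(2k+1)}$ for estimating it.

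Estimation of the functions in (1) has also been studied by Horowitz [12] and Horowitz and Mammen [14], and a related model by Jacho-Chávez, Lewbel and Linton [16]. In these papers the model is fixed and identified. Baraud and Birgé [4] give adaptive $L_2$ bounds for $H$, and Juditsky, Lepski and Tsybakov [17] give sup-norm lower bounds for $H$. Identification of $F$ plays no role in those results. Weak identification of finite-dimensional parameters is treated by Staiger and Stock [20], Andrews and Cheng [2] and Kaji [18]. Han [10] and the preprint [24] study nonparametric models with weak instruments. To our knowledge, no rates have been given for (1) under weak identification.

The last two terms in (3) have counterparts in the theory of many weak instruments (Chao and Swanson [7]) and of singular vector estimation (Cai and Zhang [6]). Our estimator uses several known ideas. The functions in (1) are recovered from ratios of partial derivatives, as in [12, 13]. Integration restores a parametric rate, as it does in the transformation model of Chiappori, Komunjer and Kristensen [8]. An instrument is estimated from a separate subsample, as in Angrist and Krueger [3]. The unknown design density is handled by balancing weights, as in Hirshberg and Wager [11].

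Section 2 gives the assumptions and an exact inversion formula. Section 3 states the optimal rates, and Section 4 describes the estimator. Section 5 discusses what remains open. Section 6 contains the proofs.

**2. Recovering the components from the regression function.** We observe $n$ independent copies of $(X,Y)$. Fix integers $d,k\ge2$ and a constant $L\ge2$. Unless indicated otherwise, $\|\cdot\|$ is the $L_2$ norm with respect to Lebesgue measure on the domain of the function. We make the following assumptions.

(A1) $X$ has an unknown density $f$ on $[0,1]^d$ with $1/L\le f\le L$.

(A2) $E[U|X]=0$ and $E[\exp(|U|/L)|X]\le L$.

(A3) $F:\mathbb R\to\mathbb R$ has $k$ continuous derivatives, $|F(0)|\le L$, $F'\ge1/L$ and $|F^{(l)}|\le L$ for $1\le l\le k$.

(A4) Each $m_j$ belongs to the Sobolev space of order $k$ on $[0,1]$. Moreover, $\|m_j^{(k)}\|\le L$, $\int m_j=0$ and $\sum_j\|m_j\|^2=1$.

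These are uniform versions of the conditions in Section 3 of [13], with two differences. We require $F^{(k)}$ to be bounded rather than square integrable, and we do not require two nonconstant components. No smoothness of $f$ and no monotonicity of the $m_j$ is assumed.

Let $\Theta$ be the set of all $\theta=(F,m_1,\dots,m_d)$ satisfying (A3) and (A4). Put $S(x)=\sum_jm_j(x_j)$ and $H=F(S)$. The *leading component* is the first one of maximal norm, and $\mu$ denotes the sum of the others. Define

$$\eta_\theta=\|\mu\|,\qquad \kappa_\theta=\|\nabla\mu\|/\|\mu\|\quad(\text{if }\mu\ne0).$$

Positive constants $C,c$ depend only on $d,k,L$ unless stated otherwise. If $v$ is a component, or a difference of two components, the interpolation and embedding inequalities [1] give

$$\|v'\|\le C\|v\|^{1-1/k},\qquad\|v'\|_\infty\le C,\qquad\|v\|_\infty^2\le2\|v\|\,\|v'\|.\tag{4}$$

Together with Poincaré's inequality, this shows that $\pi\le\kappa_\theta\le C_0\eta_\theta^{-1/k}$ for a constant $C_0\ge1$.

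Consider two elements $\theta,\hat\theta$ of $\Theta$. Quantities belonging to the second carry a hat. Put

$$\phi=F^{-1}\circ\hat F,\qquad W=S-\phi(\hat S)=F^{-1}(H)-F^{-1}(\hat H).$$

Then $\|W\|\le L\|H-\hat H\|$ and $\phi'\ge L^{-2}$. The derivatives of $\phi$ of orders $1,\dots,k$ are bounded by $C$.

Write $a=\hat m_1$, $b=\hat m_2$ and $\beta=\|b\|$, and suppose that $\beta>0$. A bar denotes integration over $y=(x_3,\dots,x_d)$. With $\hat S_0(y)=\sum_{j\ge3}\hat m_j(x_j)$ and $\bar\phi(u)=\int\phi(u+\hat S_0(y))\,dy$, we have

$$\bar W(s,t)=m_1(s)+m_2(t)-\bar\phi(a(s)+b(t)).\tag{5}$$

Define $\lambda=\beta^{-2}\int m_2b$. For functions $G$ on $[0,1]^2$, put

$$q(t)=-\frac{b'(t)}{\beta^2}\int_0^tb,\qquad\mathcal IG(s)=-\frac1{\beta^2}\int_0^sa'(s')\int_0^1G(s',t)b(t)\,dt\,ds'.\tag{6}$$

The weight $q$ implements the zero-bias transformation of Goldstein and Reinert [9]. We use $\equiv$ for equality up to an additive constant.

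PROPOSITION 2.1. *If $\theta,\hat\theta\in\Theta$ and $\beta>0$, then*

$$m_1(s)-\lambda a(s)\equiv\mathcal I\bar W(s)+\int_0^1\bar W(s,t)q(t)\,dt.\tag{7}$$

The right-hand side is linear in $W$ and contains no derivative of $W$. This leads to the following stability bound.

THEOREM 2.2. *Let $\theta,\hat\theta\in\Theta$, let $\hat m_1$ be the leading component of $\hat\theta$, and put $\hat\eta=\eta_{\hat\theta}$. Then*

$$\sum_{j\ge2}\|\hat m_j-m_j\|+\hat\eta\,\big\{\|\hat m_1-m_1\|+\|\hat F(S)-F(S)\|\big\}\le C\|\hat H-H\|.\tag{8}$$

Thus weak identification affects only the leading component and the link. The factor $\hat\eta$ cannot be improved, as the example in Step 3 of the proof of Theorem 3.2 shows. Knowledge that an estimator in $\Theta$ fits $H$ at the optimal rate therefore guarantees only the rate $n^{-k/(2k+1)}/\eta$ for $F$. The next section shows that much more is possible.

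**3. Optimal rates under weak identification.** For $0<\eta<1$ and $1\le\kappa\le\infty$, define

$$\Theta(\eta,\kappa)=\{\theta\in\Theta:\eta_\theta\ge\eta,\ \kappa_\theta\le\kappa\},\qquad\bar\kappa=\min\{\kappa,\eta^{-1/k}\}.$$

Let $r_n(\eta,\kappa)$ be the expression (3) with $\bar\kappa$ in place of $\kappa$. As in [13], we measure the error of the link at the true index. The loss is

$$\ell(\tilde\theta,\theta)=\sum_{j=1}^d\|\tilde m_j-m_j\|+\|\tilde F(S)-F(S)\|.$$

THEOREM 3.1. *Let* (A1)–(A4) *hold. There is an estimator $\tilde\theta$, depending on $(\eta,\kappa)$ only through $\bar\kappa$, such that for every $\alpha>0$*

$$\sup_{\theta\in\Theta(\eta,\kappa)}P\{\ell(\tilde\theta,\theta)>C_\alpha r_n(\eta,\kappa)\}\le\alpha.$$

*The constant $C_\alpha$ depends only on $\alpha,d,k,L$. The nonleading components are estimated with error $O_P(n^{-k/(2k+1)})$, uniformly over $\Theta$.*

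THEOREM 3.2. *Let $X$ be uniformly distributed, and let $U\sim N(0,1)$ be independent of $X$. There are constants $\eta_1,\kappa_1,c>0$ such that, for all $n$, all $0<\eta\le\eta_1$ and all $\kappa_1\le\kappa\le\infty$,*

$$\inf_{\tilde F}\sup_{\theta\in\Theta(\eta,\kappa)}P\{\|\tilde F(S)-F(S)\|\ge c\,r_n(\eta,\kappa)\}\ge c.$$

*The same bound holds for estimation of $m_1$ with loss $\|\tilde m_1-m_1\|$.*

The distributions in Theorem 3.2 satisfy (A1) and (A2). Hence $r_n$ is the minimax rate. Except very near the boundary of consistency, it can be attained without knowledge of $\eta$ or $\kappa$.

THEOREM 3.3. *Let* (A1)–(A4) *hold. There is an estimator depending only on $d,k,L$ and the data that satisfies the bound of Theorem 3.1 for every $(\eta,\kappa)$ with $r_n(\eta,\kappa)\le1/\log n$.*

Two special cases are of particular interest.

COROLLARY 3.4. *Let* (A1)–(A4) *hold and let $\eta=\eta_n\le\eta_1$. Rates are minimax over all distributions satisfying these assumptions.*

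(i) *Let $\kappa\ge\kappa_1$ be fixed and finite. The link can be estimated with rate $n^{-k/(2k+1)}$ if and only if $\eta\,n^{1/(4k+2)}$ is bounded away from zero. It can be estimated consistently if and only if $\eta\sqrt n\to\infty$.*

(ii) *Let $\kappa=\infty$. The minimax rate for the link is as follows.*

| Strength | Rate |
|---|---|
| $n^{-1/(4k)}\le\eta\le\eta_1$ | $(n\eta^{1/k})^{-k/(2k+1)}$ |
| $n^{-k/(2k+1)}\le\eta\le n^{-1/(4k)}$ | $(n\eta^2)^{-1/2}$ |
| $n^{-2k/(4k+1)}\le\eta\le n^{-k/(2k+1)}$ | $(n\eta^{2+1/(2k)})^{-1}$ |
| $\eta\le n^{-2k/(4k+1)}$ | $1$ |

*In the last two rows, $\mu$ cannot be estimated with error $o_P(\eta)$ uniformly over the models of strength $\eta$.*

Part (i) covers sequences in which a fixed smooth function $\mu$ is multiplied by a vanishing factor. In part (ii), the one-dimensional rate is lost as soon as $\eta\to0$. The constant $n^{-2k/(4k+1)}$ at which consistency ends is the classical detection boundary for a function with $k$ derivatives [15]. For $k=2$, the transitions occur at $n^{-1/8}$, $n^{-2/5}$ and $n^{-4/9}$. At $\eta=n^{-2/5}$, the bound (8) does not even give consistency, whereas the optimal rate is $n^{-1/10}$.

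**4. The estimator.** We split the data into four parts. Since this changes only constants, we let $n$ denote the size of each part. Put

$$K=n^{1/(2k+1)},\qquad\varepsilon=K^{-k},\qquad\text{so that }n^{-1/2}=\varepsilon K^{-1/2}.$$

The class $\mathcal H=\{H:\theta\in\Theta\}$ has sup-norm $\delta$-entropy at most $C\delta^{-1/k}$. This follows from the entropy bound for Sobolev balls [5] and the Lipschitz property of $F$, as in [13]. Choose a finite subset of $\Theta$ whose regression functions form an $\varepsilon$-net of $\mathcal H$ with log-cardinality at most $CK$. The *pilot* $\hat\theta$ is the least squares estimator over this subset, computed from the first sample. Uniformly over $\Theta$, it satisfies

$$\|\hat H-H\|=O_P(\varepsilon).\tag{9}$$

Renumber the covariates so that $\hat m_1$ is leading and $\hat m_2$ has the next largest norm. We keep $\tilde m_j=\hat m_j$ for $j\ge2$ and correct only $a=\hat m_1$. The correction uses two lemmas. The first estimates Lebesgue integrals without estimating $f$.

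LEMMA 4.1. *Let $\Psi$ map $[0,1]^d$ into a separable Hilbert space, with $\|\Psi\|^2=\int\|\Psi(x)\|^2dx<\infty$. Let $\mathcal D$ be a class of functions bounded by $\delta_0\le C$, with sup-norm entropy at most $C\delta^{-1/k}$. Suppose that $(X_i,Z_i)$ are i.i.d.,* (A1) *holds, $E[Z|X]=D(X)$ with $D\in\mathcal D$, and $\operatorname{Var}(Z|X)\le C$. There is an estimator $\hat v=\int\Psi D+v_1+v_2$ such that, for every nonrandom bounded linear map $A$ into a Hilbert space,*

$$E\|v_1\|\le C\delta_0^{1-1/(2k)}\|\Psi\|n^{-1/2},\qquad E\|Av_2\|^2\le C\|A\Psi\|^2n^{-1}.$$

The second lemma replaces (7) by a formula with smaller variance. Put $\hat\kappa=\|b'\|/\beta$. Here and below, $O(\cdot)$ applied to a function refers to its $L_2$ norm unless it is called pointwise.

LEMMA 4.2. *There is a constant $\eta_0\in(0,1/2]$ with the following property. If $0<\hat\eta\le\eta_0$ and $0<h\le1/(8\sqrt d)$, there is a linear map $\mathcal L$, depending only on $a,b,h$, such that*

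$$\sup_s|\mathcal LG(s)|\le C\{\beta^{-1}+(\hat\kappa/h)^{1/2}\}\|G\|\tag{10}$$

*for all $G\in L_2([0,1]^2)$, and such that, for every $\theta\in\Theta$,*

$$m_1-\lambda a\equiv\mathcal L\bar W+O(\|W\|+h^k).\tag{11}$$

Define $D=(H-\hat H)/\hat F'(\hat S)$. Given the pilot, this is the regression function of

$$Z_i=\{Y_i-\hat H(X_i)\}/\hat F'(\hat S(X_i)).$$

It belongs to the known class $\{(H_1-\hat H)/\hat F'(\hat S):H_1\in\mathcal H\}$, to which Lemma 4.1 applies. We construct a function $m^\circ$ according to the value of $\hat\eta$.

*Case* 0: $\hat\eta>\eta_0$. Put $m^\circ=a$. In the remaining cases $\hat\eta\le\eta_0$.

*Case* I: $\hat\eta>K^{-1}$. Take $h=\min\{(\hat\kappa/n)^{1/(2k+1)},1/(8\sqrt d)\}$. Estimate $\mathcal L\bar D$ from the second sample by Lemma 4.1, and let $m^\circ$ be $a$ plus this estimate.

*Case* II: $K^{-(k-1/2)}<\hat\eta\le K^{-1}$. Proceed as in Case I, with $\mathcal I$ in place of $\mathcal L$.

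*Case* III: $\hat\eta\le K^{-(k-1/2)}$. Here the pilot may carry no information about the link, and we use (2). We estimate linear functionals of $H$ by applying Lemma 4.1 to $Y_i-\hat H(X_i)$ with the class

$$\mathcal D_0=\{H_1-\hat H:H_1\in\mathcal H,\ \|H_1-\hat H\|_\infty\le n^{-1/6}\},$$

and then adding the known functional of $\hat H$.

Let $\Pi_J$ be the orthogonal projection onto the span of $\cos(\pi lx_j)$, $1\le l\le J$, $2\le j\le d$. Put $J^*=\lfloor n^{1/4}\rfloor$. For Theorem 3.1, let $\mathcal J$ consist of the single number $\min\{\lceil C_0\bar\kappa\rceil,J^*\}$. For Theorem 3.3, let $\mathcal J$ consist of all powers of two up to $J^*$.

(a) From the second sample, compute an estimate $\hat v$ of $\Pi_{J^*}H$. For $J\in\mathcal J$, put $\chi_J=\Pi_J\hat v/\|\Pi_J\hat v\|$.

(b) From the third sample, compute estimates $\hat\rho_J$ of $\int H\chi_J$, $J\in\mathcal J$. Let $\hat\rho$ be the largest estimate and $\chi$ the corresponding function.

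(c) Divide $[0,1]$ into $N=\min\{\lceil\sqrt n\hat\rho\rceil,J^*\}$ equal bins. From the fourth sample, estimate the projection of $\gamma(x_1)=\int H(x_1,z)\chi(z)\,dz$ onto the step functions on these bins. Call the estimate $\hat\gamma$. With $\hat g=\hat F(a)$, put

$$m^\circ(s)=\int_0^s\frac{\hat g'(t)}{\max\{\hat\gamma(t),\hat\rho/(4L^2)\}}\,dt.$$

In every case, $\tilde m_1$ is obtained by centering $m^\circ$ and rescaling it to norm $\|a\|$. If a denominator vanishes or $\hat\rho\le0$, we take $\tilde m_1=a$. Finally, with $\tilde S=\sum_j\tilde m_j$, let $\tilde F$ minimize $\|\tilde F(\tilde S)-\hat H\|$ up to $\varepsilon$ among the links satisfying (A3).

**5. Conclusions and extensions.** Under (A1)–(A4), the requirement of two nonconstant components has the quantitative form (3). Several questions remain open. We have not determined the exact rate of the penalized least squares estimator of [13] under weak identification. Our pilot is defined by a search over a net, and we make no claim about its computational cost. Any pilot with values in $\Theta$ that satisfies (9) may replace it. Theorem 3.3 does not cover rates slower than $1/\log n$. Finally, the same loss of identification can occur at each node of the nested model in Section 4 of [13], and it would be interesting to know how these losses combine.

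**6. Proofs.**

PROOF OF PROPOSITION 2.1. Since $\int b=0$, partial integration gives $\int q=1$. Put $\Lambda(u)=\int\bar\phi(u+b(t))q(t)\,dt$. Another partial integration gives

$$\Lambda'(u)=\beta^{-2}\int\bar\phi(u+b(t))\,b(t)\,dt.\tag{12}$$

Inserting (5) in (12) and in the definition of $\Lambda$, we obtain

$$\Lambda'(a(s))=\lambda-\beta^{-2}\int\bar W(s,t)b(t)\,dt,\tag{13}$$

$$\Lambda(a(s))\equiv m_1(s)-\int\bar W(s,t)q(t)\,dt.\tag{14}$$

Multiply (13) by $a'(s)$ and integrate. This gives $\Lambda(a)\equiv\lambda a+\mathcal I\bar W$, and comparison with (14) proves (7). □

For later use, put $\nu=\int b_+=\int b_-\le\beta/2$. Because $|\int_0^tb|\le\nu$, (4) and (6) imply

$$\|q\|\le\hat\kappa\nu/\beta\le\hat\kappa\le C\beta^{-1/k},\qquad\sup_s|\mathcal IG(s)|\le\frac C\beta\int_0^1\|G(s,\cdot)\|\,ds.\tag{15}$$

PROOF OF THEOREM 2.2. Let $\delta=\|\hat H-H\|$. If $\hat m_j\ne0$, put $\lambda_j=\int m_j\hat m_j/\|\hat m_j\|^2$. Formula (7) and the bounds (15) hold for every ordered pair of distinct coordinates. Since all components have mean zero,

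$$\|m_i-\lambda_j\hat m_i\|\le C\delta/\|\hat m_j\|\qquad(i\ne j).$$

We have $\|\hat m_1\|\ge d^{-1/2}$. Taking $j=1$ gives $\|m_i-\lambda_1\hat m_i\|\le C\delta$ for $i\ge2$, which proves the theorem if $\hat\eta=0$.

Otherwise some $j\ge2$ has $\|\hat m_j\|\ge\hat\eta/\sqrt d$. For this $j$,

$$\|m_1-\lambda_1\hat m_1\|\le\|m_1-\lambda_j\hat m_1\|\le C\delta/\hat\eta.$$

Hence $\|S-\lambda_1\hat S\|\le C\delta/\hat\eta$. Because $\|S\|=\|\hat S\|=1$, this yields $\big||\lambda_1|-1\big|\le C\delta/\hat\eta$.

To determine the sign, note that $\int\hat S=0$ and $\phi'\ge L^{-2}$ imply $\int\phi(\hat S)\hat S\ge L^{-2}$. Thus $\int S\hat S\ge L^{-2}-L\delta$, and $\lambda_1>0$ if $\delta/\hat\eta$ is sufficiently small. Since always $|\lambda_1|\le\sqrt d$, we get $|\lambda_1-1|\le C\delta/\hat\eta$ in all cases.

It follows that $\|m_1-\hat m_1\|\le C\delta/\hat\eta$. For $i\ge2$, it follows that $\|m_i-\hat m_i\|\le C\delta+|\lambda_1-1|\hat\eta\le C\delta$. Finally, $\|\hat F(S)-F(S)\|\le L\|S-\hat S\|+\delta$. □

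PROOF OF LEMMA 4.1. Choose $\omega\in[0,L]^n$ to minimize

$$\Delta(\omega)=\sup_{D_1\in\mathcal D}\Big\|\frac1n\sum_i\omega_i\Psi(X_i)D_1(X_i)-\int\Psi D_1\Big\|.$$

Put $\hat v=n^{-1}\sum_i\omega_i\Psi(X_i)Z_i$ and $v_2=n^{-1}\sum_i\omega_i\Psi(X_i)\{Z_i-D(X_i)\}$. The weights depend only on the covariates, so the bound for $v_2$ follows by conditioning on them.

The weights $\omega_i^0=1/f(X_i)$ are admissible, so $\|v_1\|\le\Delta(\omega^0)$. This is the supremum of a centered empirical process. We symmetrize it with independent signs $\epsilon_i$ and condition on the covariates. For vectors $u_i$ in a Hilbert space,

$$P\Big(\Big\|\sum\epsilon_iu_i\Big\|>t\Big)\le2\exp\Big(-t^2\Big/2\sum\|u_i\|^2\Big);$$

see Pinelis [19]. The increment between $D_1$ and $D_2$ therefore has a sub-Gaussian norm with parameter

$$Ln^{-1}\Big\{\sum_i\|\Psi(X_i)\|^2\Big\}^{1/2}\|D_1-D_2\|_\infty.$$

Chaining ([23], Section 2.2) gives $E\Delta(\omega^0)\le Cn^{-1/2}\|\Psi\|\int_0^{\delta_0}\delta^{-1/(2k)}d\delta$. □

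PROOF OF LEMMA 4.2. Smoothing the last term of (7) would give a squared norm of order $\|q\|^2/h$, which can be too large. We reduce it by averaging over the positions of a random walk that moves between points with equal values of $a+b$.

STEP 1. We construct the walk. Put $p=\nu^2/\beta^2$ and $M=\lceil p\hat\kappa\rceil$. From $\beta^2\le2\nu\|b\|_\infty$ and $\|b\|_\infty^2\le2\hat\kappa\beta^2$, we get $p\ge1/(8\hat\kappa)$. Thus

$$p\hat\kappa\le M\le9p\hat\kappa,\qquad\|q\|^2\le\hat\kappa^2p,\qquad\hat\kappa/\nu\le C\hat\kappa^{3/2}/\beta\le C\beta^{-2}.\tag{16}$$

The last inequality uses (15) and $k\ge2$.

The interval $I=a([0,1])$ has length $|I|\ge d^{-1/2}$. Moreover,

$$2M\|b\|_\infty\le C\hat\kappa^{3/2}\beta\le C\eta_0^{1/4}.$$

Choose $\eta_0$ so that the right-hand side is at most $1/(8\sqrt d)$, and hence at most $|I|/8$.

Let $t_+$ and $t_-$ be independent with densities $b_+/\nu$ and $b_-/\nu$. Both densities have $L_2$ norm at most $p^{-1/2}$. Put $T=b(t_+)-b(t_-)$. Then $0<T\le2\|b\|_\infty$. Also $P(T>\nu/2)\ge1/2$, because

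$$P\{b(t_+)\le\nu/2\}=\nu^{-1}\int b_+1\{b\le\nu/2\}\le1/2.$$

Let $\mathcal U$ be the expected occupation measure, at times $0,\dots,M-1$, of a random walk that starts at zero and has steps distributed as $T$. Its total mass is $M$. Every interval of length $\nu/2$ has mass at most $2$, since after each visit the walk leaves it permanently with probability at least $1/2$.

Fix a bounded kernel $\Omega$ on $[0,1]$ with integral one and vanishing moments of orders $1,\dots,k-1$. The function $\Gamma=h^{-1}|\Omega(\cdot/h)|*\mathcal U$ has integral at most $CM$ and supremum at most $C(h^{-1}+\nu^{-1})$. Therefore

$$\|\Gamma\|^2\le CM(h^{-1}+\nu^{-1}).\tag{17}$$

STEP 2. We derive an identity. For $u\in I$, let $\xi(u)=\min\{s:a(s)=u\}$. Put $G^*(u,t)=G(\xi(u),t)$ for $u\in I$, and $G^*=0$ otherwise. The area formula and $\|a'\|_\infty\le C$ give

$$\|G^*\|\le C\|G\|.\tag{18}$$

Define $\mathcal Tv(u)=Ev(u+T)$ and

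$$\mathcal AG(u)=\mathcal IG(\xi(u))+\int G^*(u,t)q(t)\,dt,$$

$$\mathcal BG(u)=E\{G^*(u,t_+)-G^*(u+T,t_-)\}.$$

Let $\zeta(u)=m_1(\xi(u))-\lambda u$. By (7), $\zeta\equiv\mathcal A\bar W$.

We have $u+b(t_+)=(u+T)+b(t_-)$. Hence the terms containing $\bar\phi$ cancel when (5) is inserted in $\mathcal B\bar W$. This gives $(1-\mathcal T)\zeta\equiv\mathcal B\bar W$, as long as $u$ and $u+2\|b\|_\infty$ lie in $I$.

Next put $\phi_0(u)=\int\bar\phi(u+b(t))\,dt$. By (5),

$$\phi_0(u)-\lambda u=\zeta(u)-\int\bar W^*(u,t)\,dt.$$

We combine these relations with the telescoping identity

$$\zeta=\frac1M\sum_{i=0}^{M-1}\mathcal T^i\zeta+\sum_{i=0}^{M-1}\Big(1-\frac{i+1}M\Big)\mathcal T^i(1-\mathcal T)\zeta.$$

For $u\in I$ with $u\le\max I-|I|/8$, we obtain $\phi_0(u)-\lambda u\equiv\mathcal C\bar W(u)$, where

$$\mathcal CG=-\int G^*(\cdot,t)\,dt+\frac1M\sum_{i=0}^{M-1}\mathcal T^i\mathcal AG+\sum_{i=0}^{M-1}\Big(1-\frac{i+1}M\Big)\mathcal T^i\mathcal BG.$$

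Put $\mathcal L_+G(u)=\int\Omega(v)\,\mathcal CG(u+hv)\,dv$. Since $|\phi_0^{(k)}|\le C$, for $u\in I$ with $u\le\max I-|I|/4$ we have, pointwise,

$$\phi_0(u)-\lambda u\equiv\mathcal L_+\bar W(u)+O(h^k).\tag{19}$$

STEP 3. We bound $|\mathcal L_+G(u)|^2$ for $\|G\|=1$, treating its terms separately.

By (18), the first term of $\mathcal C$ contributes at most $C/h$. By (15), the term involving $\mathcal I$ contributes at most $C\beta^{-2}$. By the Cauchy–Schwarz inequality, the term involving $q$ contributes at most $CM^{-2}\|\Gamma\|^2\|q\|^2$.

The Cauchy–Schwarz inequality in $t_\pm$ and translation invariance in $u$ give $\|\mathcal BG\|\le2p^{-1/2}\|G^*\|$. Hence the last term contributes at most $C\|\Gamma\|^2/p$.

By (16) and (17), the last two bounds are each at most $C\hat\kappa(h^{-1}+\nu^{-1})$. Since $\hat\kappa\ge\pi$, the total is at most $C(\hat\kappa/h+\beta^{-2})$.

STEP 4. Interchange $t_+$ and $t_-$, and replace $h$ by $-h$. This gives a map $\mathcal L_-$ that satisfies (19) and the bound of Step 3 for $u\in I$ with $u\ge\min I+|I|/4$.

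Let $u_0$ be the midpoint of $I$. Put

$$\mathcal LG(s)=\mathcal L_\pm G(a(s))-\mathcal L_\pm G(u_0),$$

using the plus sign if $a(s)\le u_0$ and the minus sign otherwise. Then (10) holds, and $\phi_0(a)-\lambda a\equiv\mathcal L\bar W+O(h^k)$. By (5), $m_1(s)=\phi_0(a(s))+\int\bar W(s,t)\,dt$. This proves (11). □

PROOF OF THEOREMS 3.1 AND 3.3. The loss of the estimator is always bounded by a constant, and $r_n\ge\varepsilon$. We may therefore assume that $n$ is large. In this proof, constants may also depend on $\alpha$, and all $O_P$ bounds are uniform.

STEP 1. We prove (9) and draw some consequences. For $H_1$ in the net, the variable $\{Y-H_1(X)\}^2-\{Y-H(X)\}^2$ has mean $s^2=\int(H_1-H)^2f$. By (A2), its $m$th absolute moment is at most $m!C^ms^2$ for $m\ge2$. By Bernstein's inequality, its sample mean differs from $s^2$ by more than $s^2/2+t$ with probability at most $2e^{-cnt}$.

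Take $t$ to be a large multiple of $\varepsilon^2=K/n$ and apply a union bound over the net. Comparing the pilot with an element of the net within $\varepsilon$ of $H$ gives (9).

From now on we condition on a pilot with $\|\hat H-H\|\le C\varepsilon$. In Case 0, Theorem 2.2 gives $\sum_j\|\tilde m_j-m_j\|\le C\varepsilon$. In the other cases it gives

$$\sum_{j\ge2}\|\hat m_j-m_j\|\le C\varepsilon,\qquad|\hat\eta-\eta_\theta|\le C\varepsilon,\qquad\big|\|a\|-\|m_1\|\big|\le C\varepsilon.\tag{20}$$

In particular, $m_1$ is then the leading component of $\theta$. This proves the assertion about the nonleading components.

Put $g=F(m_1)$. We have $|H-g|\le L|\mu|$, and similarly for the pilot. Thus $\|g-\hat g\|\le C(\hat\eta+\varepsilon)$. A Lipschitz function on $[0,1]$ with $L_2$ norm $\delta\le C$ has supremum at most $C\delta^{2/3}$. Together with (4), this yields, in Cases I–III,

$$\|H-\hat H\|_\infty\le C(\hat\eta+\varepsilon)^{2/3}.\tag{21}$$

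STEP 2. We reduce the problem to a bound for $m^\circ$. Suppose that $\lambda^\circ m^\circ\equiv m_1+O(\delta)$ for some $\lambda^\circ>0$. By (20), centering and rescaling give $\|\tilde m_1-m_1\|\le C(\delta+\varepsilon)$. Hence $\|\tilde S-S\|\le C(\delta+\varepsilon)$.

The definition of $\tilde F$ implies

$$\|\tilde F(\tilde S)-\hat H\|\le\|F(\tilde S)-\hat H\|+\varepsilon\le L\|\tilde S-S\|+C\varepsilon.$$

Since $\tilde F$ is Lipschitz, $\|\tilde F(S)-F(S)\|\le C\|\tilde S-S\|+C\varepsilon$. Therefore $\ell(\tilde\theta,\theta)\le C(\delta+\varepsilon)$. The same argument completes Case 0.

In Cases I and II, (20) shows that $\beta$, $\hat\eta$ and $\eta_\theta$ have the same order, and that $|\lambda-1|\le C\varepsilon/\beta\le CK^{-1/2}$. Taylor expansion of $F^{-1}$ at $\hat H$ gives

$$W=\lambda D+R,\qquad|R|\le\{|\phi'(\hat S)-\lambda|+C|D|\}\,|D|.\tag{22}$$

The function $D$ is Lipschitz with constant $C$, and $\|D\|\le C\varepsilon$.

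STEP 3. In this step we treat Case I, where $\beta\ge cK^{-1}$. We first show that

$$\|\bar R\|\le Cn^{-1/2}.\tag{23}$$

Evaluate $W=S-\phi(\hat S)$ at $x_1=\xi(u)$ and use (14). On $I\times[0,1]^{d-1}$ we obtain

$$\phi(u+b(t)+\hat S_0(y))=\Lambda(u)+\zeta_0(t,y)+E_0(u,t,y),$$

where $\zeta_0$ does not depend on $u$. By (13), (15) and (18),

$$\|E_0\|\le C\varepsilon\beta^{-1/k}\le CK^{-3/2},\qquad\|\Lambda'-\lambda\|_{L_2(I)}\le C\varepsilon/\beta\le CK^{-1}.$$

Fix $(u_1,t_1)\in I\times[0,1]$. Take a square $Q=Q_1\times Q_2\subset I\times[0,1]$ of side $\delta=K^{-1/2}$ that contains this point. Let $\Omega_1$ be a smooth probability density with compact support in the interior of $Q_1$, such that $\|\Omega_1\|\le C\delta^{-1/2}$ and $\|\Omega_1'\|\le C\delta^{-3/2}$.

The functions $\phi'$ and $b$ are Lipschitz. Averaging over $Q$ and integrating by parts in $u$ therefore gives, pointwise in $y$,

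$$\phi'(u_1+b(t_1)+\hat S_0(y))-\lambda=\int\Omega_1(\Lambda'-\lambda)-\delta^{-1}\int_Q\Omega_1'(u)E_0(u,t,y)\,du\,dt+O(\delta).$$

The $L_2(dy)$ norm of the right-hand side is at most

$$C(\delta^{-1/2}K^{-1}+\delta^{-2}K^{-3/2}+\delta)\le CK^{-1/2}.$$

Similarly, averaging $D$ over a square of side $\delta$ in $(x_1,x_2)$ gives $\|D(s,t,\cdot)\|\le C(\delta+\varepsilon/\delta)\le CK^{-1/2}$ for all $s,t$. By (22) and the Cauchy–Schwarz inequality in $y$,

$$|\bar R(s,t)|\le CK^{-1/2}\|D(s,t,\cdot)\|.$$

Since $K^{-1/2}\varepsilon=n^{-1/2}$, this proves (23).

For large $n$, $h=(\hat\kappa/n)^{1/(2k+1)}$. Let $V$ be the factor multiplying $\|G\|$ in (10). Then

$$Vn^{-1/2}\le C\{(\beta\sqrt n)^{-1}+h^k\}.$$

By (10), $\mathcal L\bar D=\int\Psi(x)D(x)\,dx$ for an $L_2[0,1]$-valued kernel with $\|\Psi\|\le V$. Lemma 4.1 estimates this function with error $O_P(Vn^{-1/2})$. By (11), (22) and (23),

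$$\lambda m^\circ\equiv m_1+O_P\{\varepsilon+h^k+(\beta\sqrt n)^{-1}\}.$$

Finally, (4) and (20) give $\|b'-m_2'\|\le C\varepsilon^{1-1/k}\le CK^{-1}\le C\beta$. Hence $\hat\kappa\le C\kappa_\theta\le C\bar\kappa$ on $\Theta(\eta,\kappa)$. The error is therefore bounded by the first two terms of the rate.

STEP 4. In this step we treat Case II, where $cK^{-(k-1/2)}\le\beta\le K^{-1}$. By (15), the last term of (7) has norm at most

$$C\varepsilon\beta^{-1/k}\le C\varepsilon K^{-1/2}/\beta=C/(\beta\sqrt n).$$

By (12) and Taylor expansion, $\Lambda'(u)=\bar\phi'(u)+O(\|b\|_\infty)$ pointwise. By (4), $\sum_{j\ge2}\|\hat m_j\|_\infty\le C\hat\eta^{3/4}$. Together with (21), these bounds give

$$|\phi'(\hat S(x))-\lambda|+|D(x)|\le|\Lambda'(a(x_1))-\lambda|+CK^{-1/2}.$$

By (13), $\|\Lambda'(a)-\lambda\|\le C\varepsilon/\beta\le CK^{-1/2}$. Thus (22) and the Cauchy–Schwarz inequality in $x_1$ yield

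$$\int\|R(x_1,\cdot)\|\,dx_1\le CK^{-1/2}\|D\|\le Cn^{-1/2}.$$

It follows from (15) that $\|\mathcal I\bar R\|\le C/(\beta\sqrt n)$. The kernel of $D\mapsto\mathcal I\bar D$ has norm at most $C/\beta$. Lemma 4.1 and (7) now give $\lambda m^\circ\equiv m_1+O_P\{(\beta\sqrt n)^{-1}\}$.

STEP 5. In the remaining steps we treat Case III. Here $\eta_\theta\le CK^{-(k-1/2)}\le Cn^{-3/10}$. By (4),

$$\|\mu^2\|\le C\eta_\theta^{2-1/(2k)}\le Cn^{-1/2},\tag{24}$$

because $(k-\frac12)(2-\frac1{2k})\ge k+\frac12$ for $k\ge2$.

Integrating (2) over $z$ gives $\int H\,dz=g+O(\eta_\theta^2)$ pointwise, and similarly for the pilot. Hence $\|\hat g-g\|\le C\varepsilon$. The function $w=F'(m_1)$ is Lipschitz with values in $[1/L,L]$, and $g'/w=m_1'$. Partial integration of $(\hat g-g)'/w$ therefore shows that

$$\int_0^s\hat g'/w\equiv m_1(s)+O(\varepsilon).\tag{25}$$

By (21), $H-\hat H\in\mathcal D_0$ for large $n$. In each of (a)–(c), the kernel has norm at most $Cn^{1/8}$, while $\delta_0^{1-1/(2k)}\le n^{-1/8}$. Thus the term $v_1$ in Lemma 4.1 is $O_P(n^{-1/2})$. In (a) and (c), the kernel consists of orthonormal functions, so $E\langle v_2,\psi\rangle^2\le C\|\psi\|^2/n$ for every fixed $\psi$.

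STEP 6. We show that $\chi$ is sufficiently correlated with $\mu$. We may assume that $r_n<1$. Then $\bar\kappa^{1/2}\le n\eta^2\le n\bar\kappa^{-2k}$, so $\bar\kappa\le n^{2/9}$. For large $n$, either choice of $\mathcal J$ contains a number $J$ with $\kappa_\theta\le J\le C\bar\kappa$.

We may also assume that $r_n|\mathcal J|^{1/2}$ is as small as we wish. For Theorem 3.3 this follows from $r_n\le1/\log n$. For Theorem 3.1, $|\mathcal J|=1$, and the claim is otherwise trivial.

The cosine expansion gives $\|\mu-\Pi_J\mu\|\le\|\nabla\mu\|/(\pi J)$, so $\|\Pi_J\mu\|^2\ge\eta_\theta^2/2$. Put $w_0=\int w$. By (2) and (24), $\Pi_JH=w_0\Pi_J\mu+O(n^{-1/2})$. Step 5 now gives

$$\langle\Pi_J\hat v,\mu\rangle\ge\frac{\eta_\theta^2}{2L}-O_P\Big(\frac{\eta_\theta}{\sqrt n}\Big),\qquad\|\Pi_J\hat v\|=O_P\big(\eta_\theta+\sqrt{J/n}\big).$$

Outside an event of arbitrarily small fixed probability, $\rho_J=\langle\chi_J,\mu\rangle$ is therefore positive and satisfies

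$$\frac1{\sqrt n\rho_J}\le C\Big(\frac1{\eta_\theta\sqrt n}+\frac{\sqrt J}{n\eta_\theta^2}\Big)\le Cr_n.$$

By Lemma 4.1 and (24),

$$\max_{J_1\in\mathcal J}|\hat\rho_{J_1}-w_0\langle\chi_{J_1},\mu\rangle|=O_P\big(\sqrt{|\mathcal J|/n}\big).$$

This is small relative to $\rho_J$. Outside another event of small probability, $\rho=\langle\chi,\mu\rangle$ thus satisfies

$$\hat\rho/2\le w_0\rho\le2\hat\rho,\qquad\sqrt n\rho\ge c/r_n.\tag{26}$$

Also $\sqrt n\rho\le\sqrt n\,\eta_\theta\le CK=o(J^*)$. Hence $N$ has the order of $\sqrt n\rho$, and $N^{-1}\le Cr_n$.

STEP 7. Condition on the first three samples, and suppose that (26) holds. Since $\int\chi=0$ and $\|\chi\|=1$, (2) and (24) give $\gamma=\rho w+O(n^{-1/2})$ pointwise. The bin averages of $w$ differ from $w$ by at most $C/N$. By Step 5,

$$\hat\gamma/\rho=w+e_1+e_2,$$

where, for every fixed $\psi$,

$$\|e_1\|=O_P(N^{-1}),\qquad E\langle e_2,\psi\rangle^2\le C\|\psi\|^2N^{-2},\qquad E\|e_2\|^2\le CN^{-1}.$$

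By (26), the level $l_0=\hat\rho/(4L^2\rho)$ lies between a positive constant and $1/(2L)\le w/2$. For all real $v$, it follows that

$$\Big|\frac1{\max\{w+v,l_0\}}-\frac1w+\frac v{w^2}\Big|\le Cv^2.$$

Since $\hat g'$ is bounded,

$$\rho\,m^\circ(s)=\int_0^s\frac{\hat g'}w-\int_0^s\frac{\hat g'}{w^2}(e_1+e_2)+O(\|e_1+e_2\|^2).$$

The last two terms are $O_P(N^{-1})$ in $L_2(ds)$. By (25), $\rho m^\circ\equiv m_1+O_P(r_n)$. Step 2 completes the proof. □

PROOF OF THEOREM 3.2. For regression functions $H_1,H_2$, the Kullback–Leibler divergence between the laws of the sample is $n\|H_1-H_2\|^2/2$. We use Assouad's lemma and the lower bound for two mixtures; see Tsybakov [21], Chapter 2.

STEP 1. We construct the hypotheses. Fix $e\in C_c^\infty(0,1)$ with $\int e=0$ and $\|e\|=1$, and put $\kappa_1=\|e'\|$. Let $e_{J,l}(t)=\sqrt Je(Jt-l+1)$ for $1\le l\le J$. If $\sum_l\sigma_l^2=1$, the function $\mu=\eta\sum_l\sigma_le_{J,l}$ satisfies

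$$\|\mu\|=\eta,\qquad\|\mu'\|=J\kappa_1\eta,\qquad\|\mu^{(k)}\|=\eta J^k\|e^{(k)}\|.$$

Let $J_0=\max\{1,\lfloor c\bar\kappa\rfloor\}$, which has the order of $\bar\kappa$. Choose $c$ and $\eta_1\le1/4$ sufficiently small. For all $J\le J_0$, the function $\mu$ then has roughness at most $\kappa$, and $\|\mu^{(k)}\|\le L$ and $\|\mu\|_\infty\le1/2$.

Fix $\psi\in C_c^\infty(0,1)$ with $\|\psi\|=1$ that is orthogonal to affine functions. For $N\ge1$, $\omega\in\{-1,1\}^N$ and $0<\tau\le cN^{-k}$, put

$$\phi_\omega(u)=u+\tau\sum_{l=1}^N\omega_l\psi(Nu-l+1).$$

Let $a(s)=a_0(2s-1)$, where $a_0\in[3/2,2]$ solves $a_0^2/3+\tau^2/(2a_0)=1-\eta^2$. Define

$$F=\phi_\omega^{-1},\qquad m_1=\phi_\omega(a),\qquad m_2=\mu,\qquad m_j=0\quad(j\ge3).$$

Then $\int m_1=0$ and $\|m_1\|^2=1-\eta^2$. For small $c$, these functions define an element of $\Theta(\eta,\kappa)$ with regression function

$$H_\omega=\phi_\omega^{-1}\{\phi_\omega(a)+\mu\}.$$

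Each $\phi_\omega$ maps every cell $[(l-1)/N,l/N]$ onto itself. Changing $\omega_l$ changes $F$ only on that cell, and $m_1$ only on its preimage under $a$. In both cases the squared $L_2$ norm of the change is at least $c\tau^2/N$.

Under every hypothesis, $S$ has density at least $1/8$ on $[0,1]$. The loss for the link therefore dominates a multiple of the $L_2[0,1]$ loss. It suffices to show that a positive fraction of the signs $\omega_l$ cannot be recovered, with probability bounded away from zero, when $\tau$ has the order of each term of the rate.

STEP 2. For the first term, take $\mu=\eta e_{J_0,1}$. Suppose that $\omega$ and $\omega'$ differ only at $l$. Then $H_\omega=H_{\omega'}$ unless $\mu\ne0$ and one of $a$ and $\phi_\omega(a)+\mu$ lies in the $l$th cell. The exceptional set has measure at most $C/(NJ_0)$, and $|H_\omega-H_{\omega'}|\le C\tau$ on it.

The divergence is thus at most $Cn\tau^2/(NJ_0)$. Take $N=\lceil(n/J_0)^{1/(2k+1)}\rceil$ and $\tau=cN^{-k}$. Assouad's lemma shows that the expected fraction of incorrectly estimated signs is at least a constant. Since this fraction is at most one, it exceeds a constant with probability bounded away from zero. This gives the lower bound $c\min\{1,(\bar\kappa/n)^{k/(2k+1)}\}$.

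STEP 3. For the second term, take $N=1$ and write $\omega=\pm$. Since $|(\phi_\pm^{-1})''|\le C\tau$, we have, pointwise,

$$H_\pm=a+\mu/\phi_\pm'(a)+O(\tau\mu^2).\tag{27}$$

Hence $\|H_+-H_-\|\le C\tau\eta$, while both the links and the leading components differ by at least $c\tau$. The choice $\tau=c\min\{1,(\eta\sqrt n)^{-1}\}$ gives the second lower bound.

STEP 4. For the third term, we may assume that $1\le n\eta^2\le J_0$, because otherwise Step 3 suffices. Then $J_0\le Cn^{1/4}$. Put

$$J=\min\{J_0,\lceil(n\eta^2)^2\rceil\},\qquad\tau=c_1\sqrt J/(n\eta^2),$$

where $c_1$ is small. Then $\tau$ has the order of $\min\{1,\sqrt{\bar\kappa}/(n\eta^2)\}$.

Take $N=1$, and let $\sigma_1,\dots,\sigma_J$ be independent and uniform on $\{\pm J^{-1/2}\}$. We compare the two resulting mixtures for $\omega=+$ and $\omega=-$. Here $|\mu|\le C\eta$. Deleting the remainder in (27) changes each mixture by a divergence of at most

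$$Cn\tau^2\eta^4=Cc_1^2J/n\le Cc_1^2.$$

By Pinsker's inequality, it suffices to compare the mixtures without this remainder.

Condition on the design, and subtract $a(X_i^1)$ from $Y_i$. Group the observations by the $J$ cells of $X^2$. The groups are independent. A group of size $n_l$ has law $P_{A_\pm}$, where

$$P_A=\tfrac12N(A,\mathrm{Id})+\tfrac12N(-A,\mathrm{Id}),$$

$$|A_\pm|^2\le C\eta^2n_l,\qquad|A_+-A_-|^2\le C\tau^2\eta^2n_l.$$

We claim that, with $s=\max\{|A|,|B|\}$,

$$\mathrm{KL}(P_A,P_B)\le Cs^2|A-B|^2.\tag{28}$$

For $s\ge1$, this follows from convexity of the divergence. For $s<1$, the density of $P_A$ with respect to the standard normal law is $e^{-|A|^2/2}\cosh\langle A,\cdot\rangle\ge e^{-1/2}$. The densities of $P_A$ and $P_B$ have inner product $\cosh\langle A,B\rangle$. Therefore

$$\chi^2(P_A,P_B)\le e^{1/2}\sum_{m\ge1}\frac{|A^{\otimes2m}-B^{\otimes2m}|^2}{(2m)!}\le e^{1/2}|A-B|^2\sum_{m\ge1}\frac{(2m)^2s^{4m-2}}{(2m)!}.$$

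Since $\mathrm{KL}\le\chi^2$, this proves (28).

Summing (28) over the groups and averaging over the design, we bound the divergence of the mixtures by

$$C\tau^2\eta^4\sum_lEn_l^2\le C\tau^2\eta^4(n^2/J+n)\le Cc_1^2.$$

Neither $F$ nor $m_1$ depends on the $\sigma_l$. For small $c_1$, we obtain the lower bound $c\tau$. The largest of the three lower bounds is at least $c\,r_n(\eta,\kappa)$. □

PROOF OF COROLLARY 3.4. The rates follow from Theorems 3.1 and 3.2 by comparing the three terms of $r_n$. For the last assertion, use the hypotheses in Step 1 of the preceding proof with $\omega$ fixed, $J=J_0$ and $\sigma_l=\pm J_0^{-1/2}$. Changing one $\sigma_l$ changes $\mu$ by $4\eta^2/J_0$ in squared norm. The corresponding divergence is at most $Cn\eta^2/J_0\le Cn\eta^{2+1/k}$, which is bounded when $\eta\le n^{-k/(2k+1)}$. By Assouad's lemma, the error in estimating $\mu$ is at least $c\eta$ with probability bounded away from zero. □
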